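# The Price of Prior Misspecification in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors can shorten the cold start of online learning to rank, but the prior given to an algorithm is rarely the true one. We quantify what a prior gains and what its errors cost in cascading bandits with $L$ items, lists of length $K$, and horizon $T$. Let $p_i$ be the true prior probability that item $i$ is in the best list. For every $L$, $K$, $T$ and $p$, we determine the optimal worst-case Bayes regret over priors with these marginals, up to a universal constant. An efficient algorithm attains this rate. Given wrong marginals, it pays for the errors item by item, and its family of guarantees is optimal among all guarantees that are additive over items. With a flat input its regret is $O(\sqrt{LT})$ under every true prior, compared with the $22K\sqrt{LT}$ stated by Azizi et al. (2023).

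## 1 INTRODUCTION

In learning to rank (LTR), a system shows $K$ out of $L$ items and is judged by whether the user finds one of them attractive. Online LTR algorithms learn such lists from clicks, often under the *cascade model* (Kveton et al., 2015). Exploring a large catalog is expensive, so it is natural to start from a prior fitted offline (Kveton et al., 2022). Such a prior is never exactly right.

Azizi et al. (2023) studied this problem. Their main theorem states that Gaussian Thompson sampling (TS) with an uninformative prior has Bayes regret at most $22K\sqrt{LT}$. Variance-aware algorithms that use no prior achieve $\tilde O(\sqrt{LT})$, which is minimax optimal up to logarithmic factors when $L\ge 4K$ (Vial et al., 2022). Neither bound improves when the prior is good, and neither says what is lost by trusting a bad one.

We address both questions in the non-contextual setting of that theorem. Our contributions are the following.

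- In Section 3.1, we give an algorithm whose input is a guess $q_i$ of each probability $p_i$. Theorem 1 bounds its Bayes regret for every guess and every true prior. The bound can be independent of $L$, and it vanishes as a correct prior becomes certain of the best list.
- In Section 3.2, we prove a matching lower bound for every $L$, $K$, $T$ and $p$ (Theorem 3). We also show that our algorithm attains, up to a constant, every additive regret guarantee that any algorithm attains (Theorem 4).
- In Section 3.3, we show that the Gaussian TS of Azizi et al. (2023) cannot achieve these rates (Proposition 5).

## 2 SETTING

We write $[L]=\{1,\dots,L\}$ and $y_+=\max\{y,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Let $1\le K\le L$. An instance is a vector $\nu\in[0,1]^L$. In round $t\in[T]$, the agent shows an ordered list $A_t$ of $K$ distinct items. Item $i$ is attractive with probability $\nu_i$, independently across items and rounds. The user examines the list from the top, clicks the first attractive item, and stops. The agent observes the attraction of the examined items only.

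The probability of no click on a set $A$ is $f(A)=\prod_{i\in A}(1-\nu_i)$. Let $S$ be the set of the $K$ most attractive items, with ties broken by any fixed rule. The *frequentist regret* and the *Bayes regret* are
$$\mathcal R(T)=\mathbf E\sum_{t=1}^T\big(f(A_t)-f(S)\big),\qquad \mathcal{BR}(T)=\mathbf E_{\nu\sim P}\,\mathcal R(T).$$
Both are at most $T$. The *true prior* $P$ is an arbitrary distribution on $[0,1]^L$, so it may correlate the items. Its *marginals* are $p_i=P(i\in S)$. We call any $p\in[0,1]^L$ with $\sum_ip_i=K$ a *marginal vector*. We write $\mathbf E_t$ for expectation given $\nu$ and the history before round $t$.

Our rates are expressed through
$$\varphi(y)=\min\left\{yT,\ \sqrt{\frac{yT}{K}},\ \frac{(1-y)T}{K},\ (1-y)\sqrt{\frac TK\log\frac e{1-y}}\right\},\qquad \Phi(p)=\sum_{i=1}^L\varphi(p_i).$$
The function $\varphi$ is concave on $[0,1]$, with $\varphi(0)=\varphi(1)=0$. Define
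$$a(y)=\frac{\varphi(y)}{y},\qquad b(y)=\frac{\varphi(y)}{1-y},$$
extended continuously by $a(0)=T$ and $b(1)=T/K$. By concavity, $a$ is nonincreasing and $b$ is nondecreasing.

## 3 LTR WITH AN IMPERFECT PRIOR

### 3.1 A Pooled Index Algorithm

The input is any $q\in[0,1]^L$, for example the marginals of a prior fitted offline. Item $i$ receives the *exploration budget*
$$n_i=\max\left\{\rho_iT,\sqrt{\rho_iTK}\right\},\qquad\text{where }\rho_i=\frac{q_i}{1-q_i}\in[0,\infty].$$

We work on the square-root scale $x_i=\sqrt{\nu_i}$, which accounts for the small variance of rare clicks. Let $\hat x_i(N)$ be the square root of the mean of the first $N$ observations of item $i$, with $\hat x_i(0)=0$. If $n_i<1$, the index $u_i(N)$ is always $0$. Otherwise,
$$u_i(N)=\begin{cases}1,&N=0,\\[2pt] \min\left\{1,\ \hat x_i(N)+\sqrt{8\log(en_i/N)/N}\right\},&1\le N\le n_i,\\[2pt] \big(\hat x_i(N)-1/\sqrt{n_i}\big)_+,&N>n_i.\end{cases}\tag{1}$$
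The index is optimistic within the budget and pessimistic beyond it. Item-dependent budgets and the negative shift come from unbalanced MOSS (Lattimore, 2015).

> **Algorithm 1: Pooled index algorithm for LTR**
>
> **Input:** $q$, $K$, $T$. For $t=1,\dots,T$:
> 1. Evaluate $\hat x_i$ and $u_i$ at each item's current number of observations. Sort the items by decreasing $u_i$.
> 2. Let the *pool* $W$ consist of the first $K$ items.
> 3. Go through the remaining items in order. Add item $i$ to $W$ if $u_i\ge1/\sqrt K$ and at least half of the items $k$ now in $W$ have $\hat x_k\le u_i/4$. Stop at the first item that fails this test.
> 4. Show $K$ distinct, uniformly random items of $W$ in uniformly random order, and record the observations.

A round takes $O(L\log L)$ time when the median in Step 3 is maintained with heaps.

**Algorithm 1 Analysis:** The difficulty is to charge only $O(1/K)$ for one observation of a suboptimal item. If trusted items hold most slots, an exploratory item could displace a very attractive one at constant cost. The pool prevents this, because dropping a *random* item costs only $O(1/K)$. We combine this fact with the random order to split the regret of a round into item-level terms (Lemma 6).

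**Theorem 1 (Regret under any prior).** *For all $L,K,T$, all $q\in[0,1]^L$ and all $\nu$, Algorithm 1 satisfies*
$$\mathcal R(T)\lesssim G_q(S):=\sum_{i\in S}a(q_i)+\sum_{i\notin S}b(q_i).$$
*Hence, for every true prior with marginals $p$,*
$$\mathcal{BR}(T)\lesssim\sum_{i=1}^L\varphi(q_i)\left(\frac{p_i}{q_i}+\frac{1-p_i}{1-q_i}\right).\tag{2}$$

Misspecification thus enters only through the ratios of the marginals. The next result spells out four consequences. Both results are proved in Appendix A.

**Corollary 2.** *Algorithm 1 has the following guarantees.*

1. *(Correct input.) If $q=p$, then $\mathcal{BR}(T)\lesssim\Phi(p)\le\sqrt{T/K}\sum_i\sqrt{p_i}\le\sqrt{LT}$.*
2. *(Multiplicative errors.) If the odds of $q_i$ and $p_i$ differ by a factor of at most $\kappa_i\ge1$, then $\mathcal{BR}(T)\lesssim\sum_i\kappa_i\varphi(p_i)$.*
3. *(Flat input.) If $q_i=K/L$ for all $i$, then $\mathcal R(T)\lesssim L\varphi(K/L)\le\sqrt{LT}$ for every $\nu$.*
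4. *(Arbitrary errors.) Let $L\ge2K$, let $\hat p$ be a marginal vector, and set $q_i=(1-\varepsilon)\hat p_i+\varepsilon K/L$ with $\varepsilon\in(0,1]$. With $\eta=\|p-\hat p\|_1/K\le2$,*
$$\mathcal{BR}(T)\lesssim\Phi(p)+\left(\sqrt\varepsilon+\frac\eta{\sqrt\varepsilon}\right)\sqrt{LT}.$$

The flat case removes the factor $K$ from the bound of Azizi et al. (2023) and the logarithmic factors from that of Vial et al. (2022). We have not optimized the universal constant.

Informative priors give larger gains. If $p_i\le(K/i)^\alpha$ for some fixed $\alpha>2$, then $\Phi(p)=O(\sqrt{KT})$ however large $L$ is. By part 2, this rate survives a constant-factor error in the odds of every item. If $L=2K$, with $p_i=1-\varepsilon$ for half of the items and $p_i=\varepsilon$ for the rest, then $\Phi(p)\le2\sqrt{\varepsilon KT}$.

The horizon need not be known. Doubling $T$ multiplies $a$ and $b$ by factors between $\sqrt2$ and $2$, so restarting with horizons $1,2,4,\dots$ changes only the constant.

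### 3.2 Optimality

We first show that $\Phi(p)$ is the right rate for every marginal vector.

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. For all $L,K,T$ and every marginal vector $p$, there is a prior with marginals $p$, under which the optimal set is unique, such that every algorithm has*
$$\mathcal{BR}(T)\ge c\min\{T,\Phi(p)\},$$
*even if it knows the prior.*

Together with Corollary 2, this gives
$$\inf_{\text{algorithm}}\ \sup_{P\text{ with marginals }p}\mathcal{BR}(T)\asymp\min\{T,\Phi(p)\}.$$

Theorem 3 concerns a correct input. The next theorem shows that the trade-off between favored and disfavored lists in Theorem 1, and hence the misspecification cost in (2), is also optimal among additive bounds.

**Theorem 4 (Every additive guarantee is attained).** *Let $U(S)=c_0+\sum_{i\in S}c_i$ with real coefficients. Suppose some algorithm satisfies $\mathcal R(T)\le U(S)$ for every $\nu$. Then there is a $q\in[0,1]^L$ for which Algorithm 1 satisfies $\mathcal R(T)\lesssim U(S)$ for every $\nu$.*

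The proofs are in Appendix B.

### 3.3 Gaussian Thompson Sampling

The algorithm of Azizi et al. (2023) uses the prior $\mathcal N(0,1)$ and a Gaussian likelihood with variance $\sigma^2$. For an item with $N$ observations and $k$ clicks, it draws an independent sample from $\mathcal N\big(k/(\sigma^2+N),\ \sigma^2/(\sigma^2+N)\big)$. It then shows the $K$ items with the largest samples.

**Proposition 5 (Gaussian TS).** *There is a universal $C_0$ such that, for $\sigma\in(0,1]$, $L\ge C_0K$ and $T\ge KL\log(L/K)$, this algorithm has*
$$\mathcal R(T)\ge\frac\sigma{72}\sqrt{KLT\log(L/K)}$$
*on some instance.*

The proof, in Appendix C, adapts the single-play argument of Agrawal and Goyal (2013). For fixed $\sigma$, a sharper analysis of Gaussian TS therefore cannot yield our rates.

Taking a point mass as the true prior also shows that the bound $22K\sqrt{LT}$ cannot hold for all true priors once $\log(L/K)$ is much larger than $K/\sigma^2$. The proof of that bound treats the Gaussian sample as a draw from the true posterior, which fails under misspecification. Our proofs do not rely on it.

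## 4 RELATED WORK

**Cascading bandits:** Zhong et al. (2021) proved $\tilde O(\sqrt{KLT})$ regret for a TS variant. Vial et al. (2022) obtained $\tilde O(\sqrt{LT})$ and an $\Omega(\sqrt{LT})$ lower bound. They identified attraction probabilities of order $1/K$ as the hard case, and our lower bound uses this scale. Ye et al. (2025) removed the $\log T$ factor with a MOSS index. For $K\le L/2$, their cascade bound is $O(\sqrt{KLT}\log K/p^*)$, where $p^*$ is the smallest probability of examining a whole list. These bounds do not depend on a prior.

**Non-uniform guarantees:** The closest work is Lattimore (2015), who modified MOSS (Audibert and Bubeck, 2009) to characterize the achievable regret profiles of ordinary bandits. For $K=1$ every profile is additive, so Theorem 4 is an analogue of his result for lists. Our lower bound also uses his idea of giving each item its own gap. For adversarial semi-bandits, Zimmert et al. (2019) used a regularizer that treats marginals near $0$ and near $1$ differently, as $\varphi$ does. Indices based on the Hellinger distance appear in Liu et al. (2018). To our knowledge, the pool, Lemma 6, and the lower bound for arbitrary marginals are new.

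**Prior-dependent bounds:** Kveton et al. (2022) analyzed ranking algorithms with correctly specified Beta priors. Their bound is $\tilde O(\sqrt{KLT})$ with a factor that shrinks for narrow priors. It measures different information from ours and can be smaller when the attraction probabilities are almost known. Russo and Van Roy (2016) bounded the regret of TS through the entropy of the optimal action. Bubeck and Sellke (2020) used entropies of its marginals in combinatorial problems. These results assume a correct prior.

**Misspecified TS:** Liu and Li (2016) studied how the regret of TS depends on the prior mass of the true model. Simchowitz et al. (2021) showed that a total variation error $\epsilon$ in the prior changes the reward of TS by $O(\epsilon T^2)$, which is tight in the worst case. In Corollary 2, $\eta$ is at most twice this distance and multiplies only $\sqrt{LT/\varepsilon}$. Huang et al. (2026) gave worst-case bounds for Gaussian TS in sleeping semi-bandits.

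## 5 CONCLUSION

We determined, up to a universal constant, the worst-case Bayes regret of cascading bandits given the probability that each item belongs to the best list. One efficient algorithm attains this rate and has optimal additive guarantees when the probabilities are wrong.

Two limits of these results suggest further work. A particular prior may allow less regret than the worst prior with the same marginals, and guarantees that are not additive over items could exploit correlations. We have also not treated contextual models or other click models.

## A UPPER BOUND PROOFS

Fix $\nu$ and let $\tau=\min_{i\in S}x_i$, so that $x_j\le\tau$ for $j\notin S$. Whether an item is examined does not depend on its own attraction in that round. We may therefore draw independent Bernoulli sequences in advance, one per item, and reveal the next entry whenever the item is examined. Then $\hat x_i(\cdot)$ and $u_i(\cdot)$ depend only on sequence $i$.

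We measure underestimation and overestimation by
$$d_i(N)=(x_i-u_i(N))_+,\qquad g_i(N)=\min\left\{1,\ \sqrt K\big(u_i(N)-\min\{x_i,\hat x_i(N)\}\big)_+\right\}.$$
A subscript $t$, as in $g_{i,t}$, denotes the value at the start of round $t$. Let $W_t$ be the pool in that round, and define
$$\Lambda_t=\frac K{|W_t|}\sum_{i\in W_t}\nu_i,\qquad o_t=\frac K{|W_t|(1+\Lambda_t)}.$$

Two more quantities control errors in the test of Step 3.

- $D_t$ is the event that $\tau\ge1/(2\sqrt K)$ and at least $K/8$ items $i\in W_t\cap S$ have $\hat x_{i,t}\le\tau/2$.
- $M_t=1$ if $K<8$. Otherwise, $M_t$ is the maximum of $1$ and the $(\lfloor K/8\rfloor+1)$-th largest of the ratios $\hat x_{i,t}^2/\nu_i$ over $i\in S$, where $0/0=0$.

**Proof of Theorem 1.** Lemma 6 below shows that each item of $W_t$ is examined with conditional probability at least $o_t/8$, and that
$$\mathbf E_tf(A_t)-f(S)\lesssim\sum_{i\in S}\left(\sqrt{\frac{M_t}K}\,d_{i,t}+d_{i,t}^2\right)+\frac{o_t}K\sum_{j\in W_t\setminus S}\Big(M_tg_{j,t}+\mathbf 1\{D_t,\ u_{j,t}>0\}\Big).\tag{3}$$

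Define $M$ as $M_t$, but with the ratios $\sup_N\hat x_i(N)^2/\nu_i$. Then $M_t\le M$, and $M$ depends only on the sequences of items in $S$. Let $K\ge8$, $k=\lfloor K/8\rfloor+1$ and $y>1$. By Lemma 9, the event $M\ge y$ requires at least $k$ of $K$ independent events, each of probability at most $1/y$. Markov's inequality for the number of pairs of such events gives
$$\mathbf P(M\ge y)\le\frac{K(K-1)}{k(k-1)y^2}\le\frac{128}{y^2}.$$
Hence $\mathbf EM\lesssim1$ for every $K$. We now sum each part of (3) over $t$.

*Underestimation.* Let $z_i^2=\mathbf E\max_{N<T}d_i(N)^2$. By Cauchy–Schwarz and Lemma 7(i), item $i\in S$ contributes at most
$$T\big(z_i\sqrt{\mathbf EM/K}+z_i^2\big)\lesssim a(q_i).$$

*Overestimation.* Fix $j\notin S$. Each examination increases the count of $j$ by one, and $M$ is independent of sequence $j$. By Lemma 7(ii),
$$\sum_t\mathbf E\big[o_t\mathbf 1\{j\in W_t\}M_tg_{j,t}\big]\le8\,\mathbf E\sum_t\mathbf 1\{j\text{ examined at }t\}M_tg_{j,t}\le8\,\mathbf EM\sum_{N<T}\mathbf Eg_j(N)\lesssim Kb(q_j).$$

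*The event $D_t$.* This term is zero unless $\tau\ge1/(2\sqrt K)$. Counting examinations of $j\notin S$ in the same way gives
$$\sum_t\mathbf E\big[o_t\mathbf 1\{j\in W_t,\ D_t,\ u_{j,t}>0\}\big]\le8\sum_{N<T}\mathbf P(u_j(N)>0).$$
We can instead use $\mathbf 1\{D_t\}\le\frac8K\sum_{i\in S}\mathbf 1\{i\in W_t,\ \hat x_{i,t}\le\tau/2\}$ and count examinations of the items in $S$. By Lemma 9, the same sum is then at most
$$\frac{64}K\sum_{i\in S}\sum_{N\ge0}\mathbf P(\hat x_i(N)\le\tau/2)\le64\sum_{N\ge0}e^{-N\tau^2/4}\le\frac{320}{\tau^2}.$$
By Lemma 7(iii), the smaller of the two bounds is $\lesssim Kb(q_j)$.

Adding the three parts gives $\mathcal R(T)\lesssim G_q(S)$. Averaging over the prior gives (2). ∎

**Lemma 6 (One round).** *Given the history, each item of $W_t$ is examined with probability at least $o_t/8$, and (3) holds almost surely.*

**Proof.** We drop the subscript $t$ and write $w=|W|$.

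*Step 1: examination.* An item $j\in W$ is in position $k\in[K]$ with probability $1/w$. Given this, each earlier item is uniform on $W\setminus\{j\}$. By a union bound, an earlier click has probability at most $2(k-1)\Lambda/K$. This is at most $1/2$ for at least $K/(4(1+\Lambda))$ positions. So $j$ is examined with probability at least $o/8$.

*Step 2: subsampling the pool.* Let $\delta=1-K/w$, and let $Y$ be the number of attractive items in $W$. Given $Y$, the list misses all of them with probability at most $\delta^Y$. Therefore
$$\mathbf E_tf(A)\le\mathbf E_t\delta^Y=\prod_{i\in W}(1-K\nu_i/w)\le e^{-\Lambda}.\tag{4}$$
Put $\theta=\max\{\delta,1/2\}$. Then $\delta^Y\le2\delta\theta^Y$ for $Y\ge1$, and $1-\theta\ge K/(2w)$. Hence
$$\mathbf E_tf(A)-f(W)\le2\delta e^{-\Lambda/2}\le\frac{4\delta}{1+\Lambda}=\frac{4o}K(w-K)\le\frac{4o}K|W\setminus S|.\tag{5}$$

*Step 3: many inflated items.* Call $j\in W\setminus S$ *inflated* if $g_j\ge1/2$. If at least $w/8$ items are inflated, the right side of (3) is at least $1/(16(1+\Lambda))\ge e^{-\Lambda}/16$. Then (4) proves the claim.

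Assume from now on that fewer than $w/8$ items are inflated. This has the following consequence.

(★) Suppose $\lambda\ge1/\sqrt K$ and all indices in $W$ are at least $\lambda$. Let $V\subseteq W$ satisfy $|V|\ge w/4$ and $\min\{x_k,\hat x_k\}\le\lambda/2$ for all $k\in V$. Then $|V\cap S|>w/8$.

Indeed, every item of $V\setminus S$ is inflated.

*Step 4: the cost of dropping items.* If $w=K$, the left side of (5) is zero. Suppose $w>K$, and let $\lambda\ge1/\sqrt K$ be the index of the last item added. At least $(w-1)/2\ge w/4$ items of $W$ have $\hat x_k\le\lambda/4$. By (★), more than $w/8$ of them lie in $S$. In particular, $w<8K$.

If $\tau\le\lambda/2$, every $j\in W\setminus S$ has $x_j\le\lambda/2$ and is inflated. If $\tau>\lambda/2$, then $D$ holds, and $u_j>0$ for every $j\in W$. In both cases, (5) is at most $8$ times the right side of (3).

It remains to bound $f(W)-f(S)$, and we may use $w<8K$. If $S\subseteq W$, this difference is not positive. Otherwise, let $\lambda$ now be the largest index outside $W$, and put $\gamma=\max\{1,\lambda\sqrt K\}$.

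*Step 5: the cutoff is not too high.* We claim that
$$\gamma^2\le64(1+\Lambda)M_t.\tag{6}$$
This is clear if $K<8$, since $\lambda\le1$. It is also clear if $\lambda^2K\le\max\{1,16\Lambda\}$.

In the remaining case, the algorithm rejected an item with index $\lambda>1/\sqrt K$. So more than $w/2$ items of $W$ have $\hat x_k>\lambda/4$. By Markov's inequality, at most $w/4$ items of $W$ have $\nu_k>4\Lambda/K$. Thus at least $w/4$ items satisfy both
$$\hat x_k>\lambda/4\qquad\text{and}\qquad\nu_k\le4\Lambda/K<\lambda^2/4.$$
By (★), more than $K/8$ of them lie in $S$. Each has been clicked, so almost surely $\nu_k>0$ and $\hat x_k^2/\nu_k\ge\lambda^2K/(64\Lambda)$. This proves (6).

*Step 6: the cost of missing items.* Match each $i\in S\setminus W$ with a distinct $j\in W\setminus S$, and replace $j$ by $i$ one pair at a time. Each replacement can only increase an attraction probability. So the replacement of $j$ by $i$ lowers $f$ by at most
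$$f(W\setminus\{j\})(\nu_i-\nu_j)\le e^{1-\Lambda}(\nu_i-\nu_j).$$
The final set contains $S$. Hence $f(W)-f(S)\le e^{1-\Lambda}\sum_{(i,j)}(\nu_i-\nu_j)$.

For a matched pair, $u_i\le\lambda\le u_j$. This gives $x_i\le\lambda+d_i$ and
$$(\lambda-x_j)_+\le\min\big\{\gamma/\sqrt K,\ (u_j-x_j)_+\big\}\le\gamma g_j/\sqrt K.$$
Therefore
$$\nu_i-\nu_j\le2\lambda d_i+d_i^2+2\lambda(\lambda-x_j)_+\le\frac{2\gamma d_i}{\sqrt K}+d_i^2+\frac{2\gamma^2g_j}K.$$
By (6), $e^{-\Lambda}\gamma\lesssim\sqrt{M_t}$ and $e^{-\Lambda}\gamma^2\lesssim M_t/(1+\Lambda)\le8M_to$. Summing over the pairs proves (3). ∎

**Lemma 7 (One item).** *For every item $i$, with $z_i^2=\mathbf E\max_{N<T}d_i(N)^2$:*

*(i) $T(z_i/\sqrt K+z_i^2)\lesssim a(q_i)$.*

*(ii) $\sum_{N<T}\mathbf Eg_i(N)\lesssim Kb(q_i)$.*

*(iii) If $\tau\ge\max\{x_i,1/(2\sqrt K)\}$, then $\min\big\{\tau^{-2},\sum_{N<T}\mathbf P(u_i(N)>0)\big\}\lesssim Kb(q_i)$.*

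**Proof.** We drop the subscript $i$. If $q=1$, then $u\equiv1$, $z=0$ and $Kb(q)=T$, so all three claims hold. For $0<q<1$, the definitions give
$$a(q)=\frac{b(q)}\rho,\qquad Kb(q)\ge\min\left\{\rho TK,\ \sqrt{\rho TK},\ T,\ \sqrt{TK\log(e+e\rho)}\right\}.\tag{7}$$
If $n<1$, then $\rho TK<1$ and $a(q)=T$, including when $q=0$. In this case $u\equiv0$ and $z\le1$, so the claims hold again.

Now let $1\le n<\infty$, so that $\rho TK\ge1$. Put
$$m=\min\{n,T\},\qquad\zeta=\frac{(m/n)^2}{\sqrt m},\qquad B=\min\left\{m,\sqrt{Km\log(en/m)}\right\}.$$
We show that $z\lesssim\zeta$ and that the left sides of (ii) and (iii) are $\lesssim B$. Counts $N>n$ occur only when $m=n$.

*The bound on $z$.* Let $\ell\le m$ be a power of two. For $\ell\le N<2\ell$ with $N\le n$, the squared bonus in (1) is at least $4\log(n/\ell)/\ell$. By Lemma 9, the maximum of $d(N)$ over this block exceeds $y>0$ with probability at most $(\ell/n)^4e^{-\ell y^2}$. Its second moment is therefore at most $\ell^3/n^4$. These terms sum to at most $2\zeta^2$.

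For $N>n$, we have $d(N)\le1/\sqrt n+\sup_{N'\ge n}(x-\hat x(N'))_+$. The right side has second moment at most $4/n=4\zeta^2$. Since $d(0)=0$, we get $z\lesssim\zeta$.

*The sum in (ii).* The term $N=0$ is at most $1\le B$. For $1\le N\le m$, Lemma 9 gives $\mathbf E(\hat x(N)-x)_+\le1/\sqrt N$. Hence
$$\mathbf Eg(N)\lesssim\min\left\{1,\sqrt{K\log(en/N)/N}\right\}.$$
These terms sum to $\lesssim B$, because $\log(en/N)\le\log(en/m)\log(em/N)$ and $\int_0^1\sqrt{\log(e/y)/y}\,dy<\infty$.

For $N>n$, we have $g(N)=\min\{1,\sqrt K(\hat x(N)-x-1/\sqrt n)_+\}$. By Lemma 9, its mean is at most $e^{-N/n}\min\{1,\sqrt{K/n}\}$. These terms sum to at most $B$.

*The minimum in (iii).* It is at most $\min\{4K,T\}$. If $\tau\ge1/(2\sqrt n)$, it is also at most $4n$. Otherwise $x<1/(2\sqrt n)$, so $\mathbf P(u(N)>0)\le e^{-N/(4n)}$ for $N>n$, and the sum is at most $6n$. Thus the minimum is $\lesssim\min\{K,m\}\le B$.

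*Comparison with $a$ and $b$.* By (7), it now suffices to prove
$$B\le Kb(q)\qquad\text{and}\qquad H:=T\big(\zeta/\sqrt K+\zeta^2\big)\le\frac{2B}{\rho K}.$$
There are three cases. In each, the first inequality follows from (7) and the stated value of $B$.

- If $\rho\le\min\{1,T/K\}$, then $m=n$ and $B=\min\{n,\sqrt{Kn}\}=\sqrt{\rho TK}$. Also $H\le2T/B=2B/(\rho K)$.
- If $T<K$ and $\rho>T/K$, then $m=B=T$ and $(m/n)^2\le T/(\rho K)<1$. So $H\le\frac T{\rho K}\big(\sqrt{T/K}+1\big)\le2B/(\rho K)$.
- If $T\ge K$ and $\rho>1$, then $n=\rho T$ and $B=\min\{T,\sqrt{TK\log(e\rho)}\}$, which lies between $\sqrt{TK}$ and $\sqrt{\rho TK}$. So $H=\rho^{-2}\sqrt{T/K}+\rho^{-4}\le2B/(\rho K)$. ∎

**Proof of Corollary 2.** For $q=p$, the right side of (2) equals $2\Phi(p)$. Cauchy–Schwarz completes part 1.

For part 2, suppose $q_i\ge p_i$. Then $a(q_i)\le a(p_i)$ and $b(q_i)=\rho_ia(q_i)\le\kappa_ib(p_i)$. So item $i$ contributes at most $(1+\kappa_i)\varphi(p_i)$ to (2). The case $q_i\le p_i$ is symmetric.

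For part 3, $G_q(S)=2L\varphi(K/L)$ for every $S$.

For part 4, both $q_i$ and $1-q_i$ are at least $\varepsilon K/L$. Since $\max\{\varphi(y),\varphi(1-y)\}\le\sqrt{yT/K}$, both $a(q_i)$ and $b(q_i)$ are at most $\sqrt{LT/\varepsilon}/K$. Also $\|p-q\|_1\le(\eta+2\varepsilon)K$. The right side of (2) is thus
$$2\Phi(q)+\sum_i(p_i-q_i)\big(a(q_i)-b(q_i)\big)\le2\Phi(q)+(\eta+2\varepsilon)\sqrt{LT/\varepsilon}.$$
Concavity gives $|\varphi(y+h)-\varphi(y)|\le\max\{\varphi(h),\varphi(1-h)\}\le\sqrt{hT/K}$. By Cauchy–Schwarz, $\Phi(q)\le\Phi(p)+\sqrt{(\eta+2\varepsilon)LT}$. The claim follows from $2\sqrt\eta\le\sqrt\varepsilon+\eta/\sqrt\varepsilon$. ∎

## B OPTIMALITY PROOFS

**Proof of Theorem 3.** If $\Phi(p)=0$, then $p\in\{0,1\}^L$ and the point mass at $\nu=p$ works. Assume $\Phi(p)>0$, and call $\varphi(p_i)$ the *weight* of item $i$. At least one of the following sets has weight at least $\Phi(p)/2$.

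- *Low case:* $I=\{i:0<p_i\le1/2\}$. Put $s_i=p_i$ for all $i\in[L]$.
- *High case:* $I=\{i:1/2<p_i<1\}$. Put $s_i=1-p_i$ for all $i\in[L]$.

We construct a random set of exactly $\sum_is_i$ *marked* items, in which item $i$ is marked with probability $s_i$. The set $S$ consists of the marked items in the low case and the unmarked items in the high case. In both cases $|S|=K$ and $S$ has marginals $p$.

*Step 1: cells and groups.* Call $s(J)=\sum_{i\in J}s_i$ the *mass* of a set $J$. Start from the singletons of $I$ and repeatedly merge two sets of mass below $1/4$. This partitions $I$ into *cells* of mass at most $1/2$, at most one of which has mass below $1/4$. Pair up the cells of mass at least $1/4$. At most two cells remain unpaired in total.

If an unpaired cell has weight at least $\Phi(p)/8$, make it the only *active cell* and the only *group*. Otherwise, the paired cells have total weight at least $\Phi(p)/4$. In that case, the union of each pair is a group, and its cell of larger weight is active. Either way, the active cells have total weight at least $\Phi(p)/8$.

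Every weight is at most $T/2$. By discarding items one at a time, we can choose a set of *targets* inside the active cells whose total weight $\Psi$ satisfies
$$\min\{\Phi(p)/8,\ T/2\}\le\Psi\le T.$$

*Step 2: marking.* Treat each group $\Gamma$ as one element of mass $s(\Gamma)\le1$, and each item outside the groups as an element of mass $s_i$. By Lemma 10, select exactly $\sum_is_i$ elements, each with probability equal to its mass. Mark the selected single items. Independently in each selected group $\Gamma$, mark one item, choosing $i$ with probability $s_i/s(\Gamma)$. Every item is then marked with probability $s_i$.

*Step 3: attraction probabilities.* Let $\mu=1/(8K)$. For each target $i$, put
$$\Delta_i=\frac{\varphi(p_i)}{8s_iT}\le\frac18,\qquad\delta_i=\min\{\mu,\Delta_i\}.$$
A target has $\nu_i=\mu+\Delta_i$ if $i\in S$ and $\nu_i=\mu-\delta_i$ otherwise. Every other item has $\nu_i=\mu$. Thus $S$ is an optimal set. In the high case, $\delta_i=\Delta_i\le\mu$.

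Let $N_i$ be the number of rounds in which target $i$ is shown. Define its cost as $X_i=\Delta_i(T-N_i)$ if $i\in S$ and $X_i=\delta_iN_i$ otherwise. By Lemma 11,
$$\mathcal{BR}(T)\ge\mathbf E\Big[f(S)\sum_{\text{targets }i}X_i\Big].\tag{8}$$

*Step 4: isolating a cell.* Fix an active cell $J$. In the paired construction, let $\mathcal G_J$ record the selected elements and the choices in all other groups, and let $E_J$ be the event that the group of $J$ is selected. In the single-cell construction, let $\mathcal G_J$ be trivial and $E_J$ the sure event.

In both constructions, $\mathbf P(E_J)\ge1/2$, and $\mathcal G_J$ determines $E_J$ and all $\nu_k$ with $k\notin J$. On $E_J$, conditionally on $\mathcal G_J$:

- no item of $J$ is marked with probability at least $1/3$;
- each $i\in J$ is the only marked item of $J$ with probability at least $s_i$.

For a target $i\in J$, these two outcomes give instances that differ only in $\nu_i$. Lemma 8 below therefore yields $\mathbf E[X_i\mid\mathcal G_J]\gtrsim\varphi(p_i)$ on $E_J$.

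Next, $f(S)\ge1-\sum_{k\in S}\nu_k$. So $f(S)\ge F_J$, where $F_J=3/4$ in the high case and
$$F_J=\Big(\frac34-\sum_{\text{marked targets }k\notin J}\Delta_k\Big)_+$$
in the low case. This bound is $\mathcal G_J$-measurable. Since $\sum_{\text{targets }k}s_k\Delta_k=\Psi/(8T)\le1/8$, we have $\mathbf E[\mathbf 1_{E_J}F_J]\ge3/8-1/8=1/4$. Hence
$$\mathbf E[f(S)X_i]\ge\mathbf E\big[\mathbf 1_{E_J}F_J\,\mathbf E[X_i\mid\mathcal G_J]\big]\gtrsim\varphi(p_i).$$
By (8), $\mathcal{BR}(T)\gtrsim\Psi\gtrsim\min\{T,\Phi(p)\}$.

*Step 5: removing ties.* Add a small $\xi>0$ to $\nu_i$ for every $i\in S$. Then $S$ is the unique optimal set. For any algorithm, the law of the interaction changes by at most $KT\xi$ in total variation. The regret of any list changes by at most $2K\xi$. So the Bayes regret changes by at most $3KT^2\xi$, and a small enough $\xi$ preserves half of the bound. ∎

**Lemma 8 (Two instances).** *Fix a target $i$ and all $\nu_k$ with $k\ne i$. Let $\mathbf P_0$ and $\mathbf P_1$ be the laws of the interaction when $i$ is unmarked and marked, respectively. For every algorithm,*
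$$\tfrac13\mathbf E_0X_i+s_i\mathbf E_1X_i\gtrsim\varphi(p_i).$$

**Proof.** We drop the subscript $i$ and write $\varphi=\varphi(p_i)$. The Bernoulli divergence satisfies $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$. Since $\mu+\Delta\le1/4$,
$$\mathrm{kl}(\mu-\delta,\mu+\Delta)\le\frac{6\Delta^2}{\mu+\Delta}.\tag{9}$$
The item is observed at most $N$ times. By the chain rule, the divergence from the instance with the smaller mean to the other instance is at most (9) times the expectation of $N$ in the former.

*Low case.* Let $n^*=\frac1{48}\min\{T,(\mu+\Delta)/\Delta^2\}$. Suppose $\mathbf E_0N\ge n^*$. Using $\delta(\mu+\Delta)\ge\mu\Delta$, we get
$$\mathbf E_0X\ge\delta n^*\ge\frac1{48}\min\left\{\mu T,\ \Delta T,\ \frac\mu\Delta\right\}=\frac1{48}\min\left\{\frac T{8K},\ \frac\varphi{8s},\ \frac{sT}{K\varphi}\right\}\ge\frac\varphi{384}.$$
The last step uses $\varphi\le T/K$ and $\varphi^2\le sT/K$.

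Suppose instead that $\mathbf E_0N<n^*$. Then $\mathbf P_0(N\ge T/2)\le1/24$ and $\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\le1/8$. Pinsker's inequality gives $\mathbf P_1(N<T/2)\ge1/2$. Hence $s\mathbf E_1X\ge s\Delta T/4=\varphi/32$.

*High case.* By (9) and the last term in the definition of $\varphi$,
$$\mathrm{KL}(\mathbf P_1\|\mathbf P_0)\le48KT\Delta^2\le\tfrac34\log(e/s).$$
If $\mathbf P_1(N\ge T/2)\ge1/4$, then $s\mathbf E_1X\ge s\Delta T/8=\varphi/64$. Otherwise, data processing gives
$$\tfrac34\log(e/s)\ge\tfrac34\log\frac1{\mathbf P_0(N<T/2)}-\log2.$$
So $\mathbf P_0(N<T/2)\ge s/7$, and $\mathbf E_0X\ge s\Delta T/14=\varphi/112$. ∎

**Proof of Theorem 4.** Let $c$ be the constant of Theorem 3, and let $\mathcal S$ be the family of $K$-sets with $U(S)<cT$. For $S\notin\mathcal S$, every algorithm has regret at most $T\le U(S)/c$. We may therefore assume that $\mathcal S$ is nonempty and consider only its members.

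Take any distribution on $\mathcal S$, and let $p$ be its marginals. Since $U$ is additive, it has the same mean under this distribution and under the prior of Theorem 3. Applying that theorem to the assumed algorithm gives
$$c\min\{T,\Phi(p)\}\le\mathbf EU(S)<cT.$$
It follows that $\mathbf EG_p(S)=2\Phi(p)\le(2/c)\,\mathbf EU(S)$.

Consider the zero-sum game with payoff $G_q(S)-(2/c)U(S)$. The family $\mathcal S$ is finite, and the payoff is continuous in $q\in[0,1]^L$. We have shown that every mixed choice of $S$ has a response with payoff at most zero. By the minimax theorem, there is a random $q$ with $\mathbf EG_q(S)\le(2/c)U(S)$ for all $S\in\mathcal S$.

Let $\bar q_i$ be a median of $q_i$. The functions $a$ and $b$ are nonnegative and monotone, so $a(\bar q_i)\le2\mathbf Ea(q_i)$ and $b(\bar q_i)\le2\mathbf Eb(q_i)$. Thus $G_{\bar q}(S)\le(4/c)U(S)$ on $\mathcal S$. Theorem 1 completes the proof. ∎

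## C GAUSSIAN TS PROOF

**Proof of Proposition 5.** Let $h=\sigma\sqrt{L\log(L/K)/(5KT)}$. Give $K$ items the attraction probability $h/2$, and give the others $0$. The condition on $T$ implies $Kh\le1$, so $f(S)\ge1/2$.

Fix a round and a history. At most $KT$ observations have been made, so at most $L/4$ items have more than $4KT/L$ of them. For $C_0\ge4$, at least $L/2$ items outside $S$ therefore have samples with mean $0$ and variance at least $\sigma^2L/(5KT)$.

Each such sample exceeds $h$ with probability at least $\mathbf P\big(\mathcal N(0,1)>\sqrt{\log(L/K)}\big)$. This is at least $8K/L$ when $C_0$ is large. The number of these samples above $h$ is a sum of independent indicators with mean at least $4K$. By Chebyshev's inequality, it is at least $K$ with probability at least $1/2$.

Now fix $i\in S$. The mean of its sampling distribution is at most its empirical mean. By Lemma 9, this is at most $h$ with probability at least $1/2$. Given such a history, its sample is at most $h$ with probability at least $1/2$, independently of the other samples. So $i$ is left out with probability at least $1/8$ in every round. Lemma 11 gives
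$$\mathcal R(T)\ge\frac12\cdot\frac{KT}8\cdot\frac h2\ge\frac\sigma{72}\sqrt{KLT\log(L/K)}.\qquad∎$$

## D TECHNICAL TOOLS

The following facts are standard.

**Lemma 9 (Maximal inequalities).** *Let $\hat x(N)^2$ be the mean of the first $N$ entries of an i.i.d. Bernoulli sequence with mean $x^2$. For real $\ell\ge1$ and $y>0$,*
$$\mathbf P\big(\exists N\ge\ell:\hat x(N)-x\ge y\big)\le e^{-\ell y^2},\qquad\mathbf P\big(\exists N\ge\ell:x-\hat x(N)\ge y\big)\le e^{-\ell y^2},$$
*and $\mathbf P\big(\sup_{N\ge1}\hat x(N)^2\ge y\big)\le x^2/y$.*

**Proof.** The sample means form a nonnegative reverse martingale, so Doob's inequality gives the last bound. Applying it to exponentials of the means gives the maximal Chernoff bound $\exp\big(-\ell\,\mathrm{kl}((x\pm y)^2,x^2)\big)$ whenever $x\pm y\in[0,1]$. Otherwise the event is empty. Finally, the divergence dominates the squared Hellinger distance, so $\mathrm{kl}(v^2,x^2)\ge(v-x)^2$. ∎

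**Lemma 10 (Rounding).** *If $s\in[0,1]^n$ has integer sum $k$, there is a random $k$-subset of $[n]$ that contains each $i$ with probability $s_i$.*

**Proof.** Consider the polytope of such vectors. A point with one fractional coordinate has at least two, and they can be perturbed in opposite directions. So every vertex is the indicator of a $k$-subset, and $s$ is a convex combination of vertices. ∎

**Lemma 11 (Linearization).** *If $S$ is optimal and $|A|=K$, then*
$$f(A)-f(S)\ge f(S)\Big(\sum_{i\in S}\nu_i-\sum_{j\in A}\nu_j\Big).$$

**Proof.** We may assume $f(S)>0$. Match $S\setminus A$ with $A\setminus S$. Each pair $(i,j)$ has $\nu_i\ge\nu_j$, so $(1-\nu_j)/(1-\nu_i)\ge1+\nu_i-\nu_j$. Multiplying over the pairs gives $f(A)/f(S)\ge1+\sum_{(i,j)}(\nu_i-\nu_j)$. ∎
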